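# Activation Tails Trap Networks of Every Width from Ordinary Initializations

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent theorem shows that a network with Gaussian-smoothed ReLU activation can misclassify part of an eight-point task forever, with a limiting parameter profile selected by the activation tails. That theorem requires smoothing $\tau\le1/5$ and a specially prepared, large initialization.

We prove a necessary and sufficient condition for such a profile to trap gradient flow, apart from one boundary case. It applies to every finite dataset, width and smoothing parameter. On the eight-point task it gives a sharp threshold: the earlier conclusion holds for $\tau<\tau_m$ and fails for $\tau>\tau_m$, where $\tau_m>1/\sqrt2$ is explicit.

We then show that tail-selected failure needs no prepared start. On every orthogonally separable dataset with unequal class masses, all initializations in a width-independent neighborhood of the origin lose the minority class permanently. Under strong enough imbalance, this neighborhood contains any prescribed bounded set of neurons. From the same random start, the ReLU network fits the data with probability exponentially close to one in the width. On suitable data, width-uniform failure also survives trainable hidden and output biases.

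## 1 Question and contribution

Theorem 1 of [1] constructs an open set of trajectories whose loss stays positive and whose normalized parameters converge to a norm minimizer under margin and activation-tail constraints. Which profiles can trap training in this way, and does an ordinary initialization ever reach one? The limitations listed in [1] include the absence of a characterization, of an entrance theorem at ordinary scales, of bounds uniform in the width, and of a proof that ReLU training succeeds from the same start.

Theorem 1 below gives the characterization. Theorem 2 derives from it the sharp form of the main theorem of [1]. Theorem 3 and its corollaries address the other three points on a class of datasets with nonempty interior. Theorem 4 shows that the repair by an output bias, proved in [1] for its example, is not available in general.

**Relation to previous work.** The model, the eight-point profiles, and the idea of treating Gaussian tails as constraints come from [1]. Directional convergence and margin optimality after the data have been fitted are established in [2; 3; 4], and attraction to locally optimal margin directions of homogeneous networks in [5, Theorem 5.6]. Our proof of Theorem 1 applies the corrected-margin idea of [4] and the definability method of [3] to the loss in excess of a positive limit. The equivalence of stability and local minimality is modeled on the theorem of Absil and Kurdyka for finite equilibria [6].

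The closest failure theorems for natural initializations and large widths are [9; 10]. Both concern ReLU regression, and [10] identifies nondifferentiability as the reason that global convergence theory does not apply. Our activation is analytic with positive derivative, and the readout signs are free to change. Mean-field results for smooth activations [11; 12] assume a sufficiently spread initial law and convergence of the parameter distribution; our starts are bounded and our parameters diverge. ReLU networks are known to learn orthogonally separable data from small random initializations [13; 14]. Theorem 3 shows that every fixed positive amount of Gaussian smoothing destroys this guarantee.

## 2 Model and results

Fix inputs $x_1,\dots,x_n\in\mathbb R^d$, labels $y_i=\pm1$, and positive weights $p_i$ summing to one. For $\tau>0$ put $S=\sqrt2\tau$ and $\phi(z)=z\Phi(z/\tau)+\tau\varphi(z/\tau)$, where $\Phi,\varphi$ are the standard normal distribution function and density. The parameter $\Theta$ consists of $m$ neurons $\theta_j=(a_j,w_j)$. As in [1],
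$$
f_\Theta(x)=\frac1m\sum_{j=1}^m a_j\phi(w_j^\top x),\qquad L=\sum_i2p_i\log(1+e^{-y_if_\Theta(x_i)}),\qquad \dot\Theta=-m\nabla L .
$$
Writing $z_{ji}=w_j^\top x_i$ and $r_i=2p_i/(1+e^{y_if_\Theta(x_i)})$, the flow is
$$
\dot a_j=\sum_i r_iy_i\phi(z_{ji}),\qquad \dot w_j=a_j\sum_i r_iy_i\phi'(z_{ji})x_i. \tag{1}
$$
This field grows at most linearly, so solutions exist for all $t\ge0$.

### 2.1 A criterion for arbitrary data

Split the examples into a nonempty set $\mathcal G$ and its complement $\mathcal B$. Put $P_{\rm bad}=\sum_{\mathcal B}p_i$ and $L_{\rm bad}=2P_{\rm bad}\log2$. The margin and tail rates are
$$
g_i=\frac{y_i}m\sum_j a_j[z_{ji}]_+\quad(i\in\mathcal G),\qquad k_{ji}=\frac{[-z_{ji}]_+^2}{S^2}\quad(i\in\mathcal B).
$$
For $i\in\mathcal B$, call the pair $(j,i)$ *harmful* if $a_jy_i<0$ and *helpful* if $a_jy_i>0$. Let $h$ be the minimum of the margin rates and the harmful tail rates. Let $\bar h$ be the minimum of the helpful tail rates, with $\bar h=\infty$ if there are none. Both are homogeneous of degree two.

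Call $\Theta_*$ *stable at infinity* if for every $\varepsilon>0$ there is $\varepsilon'>0$ with the following property. Every flow starting with norm above $1/\varepsilon'$ and direction within $\varepsilon'$ of $\Theta_*/\|\Theta_*\|$ diverges in norm and keeps its direction within $\varepsilon$ of $\Theta_*/\|\Theta_*\|$.

**Theorem 1 (Trapping criterion).** *Let $\Theta_*$ have nonzero readouts, $h(\Theta_*)=1$, and $\bar h(\Theta_*)\notin\{0,1\}$. Then $\Theta_*$ is stable at infinity if and only if $\bar h(\Theta_*)>1$ and $\Theta_*$ is a local minimizer of $\|\Theta\|^2$ subject to $h\ge1$.*

*In the stable case, for sufficiently small $\varepsilon'$, each of these flows satisfies*
$$
\frac{\Theta(t)}{\sqrt{\log t}}\longrightarrow\Theta_\infty,\qquad L(\Theta(t))-L_{\rm bad}\asymp\frac1{t\log t}, \tag{2}
$$
*with $h(\Theta_\infty)=1$ and $\|\Theta_\infty\|=\|\Theta_*\|$. At every $t\ge0$ it classifies $\mathcal G$ correctly and misclassifies each $i\in\mathcal B$ whose smallest tail rate at $\Theta_*$ is attained only by harmful pairs.*

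*If $\bar h(\Theta_*)<1$, no divergent flow has limiting direction $\Theta_*/\|\Theta_*\|$.*

The condition $\bar h\ne0$ says that all neurons are strictly inactive on $\mathcal B$. The minimizer need not be isolated or nondegenerate, and preactivations on $\mathcal G$ may vanish.

### 2.2 The sharp range for the eight-point task

Take the inputs $\{-1,1\}^3$, labeled by minus the product of their first two coordinates. Let $\mathcal B=\{(1,1,1),(-1,-1,1)\}$ and $m\ge4$. Following [1], define $A>0$, $R$ and $T_*$ by
$$
A^4+SA^3-mSA-2m^2=0,\qquad R=\frac mA+\frac S2,\qquad T_*=\sqrt{m+2AS}.
$$
For a unit vector $u\in\mathbb R^{m-2}$ with positive coordinates, the profile $\Theta_*(u)$ has
$$
\theta_{1,2}=\big(A,(\pm R,\mp R,-S)\big),\qquad \theta_{j+2}=-T_*u_j\big(1,(0,0,1)\big).
$$

**Theorem 2 (Sharp smoothing threshold).** *The equation $T_*^2=(m-2)S^2$ has a unique solution $\tau=\tau_m$. It satisfies $\tau_m>1/\sqrt2$ and $\tau_m\to1/\sqrt2$ as $m\to\infty$. For arbitrary positive weights:*

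1. *If $\min_ju_j>S/T_*$, then $\Theta_*(u)$ is stable at infinity. The captured flows misclassify exactly $\mathcal B$ at every $t\ge0$ and satisfy (2) with $\Theta_\infty=\Theta_*(u_\infty)$. The attained limits are dense in this set of $u$.*
2. *If $\min_ju_j<S/T_*$, no flow satisfies $\Theta(t)/\sqrt{\log t}\to\Theta_*(u)$.*

*Consequently the conclusion of [1, Theorem 1] holds for $0<\tau<\tau_m$ and is false for $\tau>\tau_m$.*

For example, $\tau_4\approx2.07$.

### 2.3 Capture from ordinary initializations

Call the data *orthogonally separable* if both labels occur, all inputs are nonzero, and
$$
y_iy_l\,x_i^\top x_l\ge0\qquad\text{for all }i,l. \tag{3}
$$
Orthogonal inputs with any nonconstant labeling are an example. The vector $\sum_ly_lx_l$ separates such data, and $\phi(z)-\phi(-z)=z$. Hence $\inf L=0$ at every width $m\ge2$. Let $\mathcal B$ be the negative class; by symmetry we may take it to be the lighter one.

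**Theorem 3 (Width-uniform failure and its profile).** *Fix orthogonally separable inputs and labels, and any $\tau>0$.*

* *(a) For all weights with $P_{\rm bad}<1/2$, there is $D>0$ for which the statement below holds.*
* *(b) For every $D>0$, there is $\epsilon>0$ such that it holds for all weights with $P_{\rm bad}\le\epsilon$.*

*There is $T<\infty$ such that, for every width $m$, every flow with $\max_j\|\theta_j(0)\|\le D$ has only positive readouts for all $t\ge T$. It therefore misclassifies exactly $\mathcal B$ from time $T$ on. It satisfies (2), and $\Theta_\infty$ is a global minimizer of*
$$
\|\Theta\|^2\quad\text{subject to}\quad \frac1m\sum_ja_jw_j^\top x_i\ge1\ \ (i\in\mathcal G),\qquad w_j^\top x_l\le-S\ \ (l\in\mathcal B,\ j\le m). \tag{4}
$$

None of $D,\epsilon,T$ depends on $m$, and there is no exceptional set of initializations.

## 3 Why the smoothing is responsible

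In the setting of Theorem 3, let $v$ be the shortest vector with $v^\top x_i\ge1$ on $\mathcal G$, and put
$$
\tau_*=\min_{l\in\mathcal B}\frac{|v^\top x_l|}{\sqrt{2\|v\|}}.
$$
For orthogonal inputs, $\tau_*=0$.

**Corollary 1 (The tails select the limit).** *If $\tau>\tau_*$, some neuron of $\Theta_\infty$ has $\|w_j\|>a_j$. Thus $\Theta_\infty$ is not a KKT point of any ReLU margin problem, and its direction is not the limit of any divergent ReLU flow. If moreover (3) is strict for opposite labels, every neuron of $\Theta_\infty$ equals the unique solution of (4) at width one.*

In the last case the limiting neuron is independent of the width, the weights and the start.

**Corollary 2 (Opposite outcomes from the same start).** *Draw the neurons independently from a density supported in the ball of radius $D$ and invariant under each of $a\mapsto-a$ and $w\mapsto-w$. Put $\pi=\frac14\mathbb P(|a|>\|w\|)$. The smooth network fails as in Theorem 3 with probability one. With probability at least $1-n(1-\pi)^m$, every Clarke gradient flow of the ReLU network from the same start has loss tending to zero.*

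For instance, Glorot uniform initialization [17] has $\|\theta_j\|^2\le6(d+1)/m$, and its $\pi$ is bounded below in terms of $d$ alone. Corollary 2 applies to it at all large widths, under any class imbalance. Both corollaries are proved in Appendix E.

## 4 How the two capture arguments work

For Theorem 1, consider $F=-\log(L-L_{\rm bad})$. Where the helpful tails are subordinate, $F$ is homogeneous of degree two up to an error of order $\|\Theta\|$. In the coordinates $(\|\Theta\|^{-1/2},\Theta/\|\Theta\|)$, training is then gradient-like for a definable function on a bounded set. Kurdyka's inequality bounds the total angular motion without any curvature assumption (Appendices A and B). Theorem 2 reduces to a minimization in nine variables (Appendix C).

Theorem 3 needs a global argument. Since $\phi(0)>0$, class imbalance pushes all small readouts in the same direction. The minority class pushes them back forever, because $\phi$ never vanishes. However, $\phi/\phi'$ is of order $1/|z|$ on the negative axis. Moving a minority preactivation to $-Z$ therefore costs a neuron only $O(\log Z)$ in squared readout. Appendix D shows that the gain from the majority class outweighs this cost for each neuron separately, which gives uniformity in $m$.

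## 5 Architectural scope: trainable biases need not help

Hidden biases correspond to a constant input coordinate. Now also add an output bias $b$ to $f_\Theta$, trained by $\dot b=-\eta\,\partial_bL$ with fixed $\eta>0$.

**Theorem 4 (Failure with biases).** *Let $x_1,\dots,x_n$ carry arbitrary labels, both of which occur, and positive weights $q_i$ summing to one, with class totals $q_\pm$. Add a positively labeled point $x_0$ such that*
$$
x_0^\top x_i<-S\|x_0\|^{3/2}\qquad(1\le i\le n).
$$
*Set $p_0=1-\epsilon$ and $p_i=\epsilon q_i$. There are $D,\epsilon_0>0$ such that, for $0<\epsilon\le\epsilon_0$ and every width, each flow with $|b(0)|\le D$ and $\max_j\|\theta_j(0)\|\le D$ satisfies*
$$
f_{\Theta(t)}(x_i)+b(t)\longrightarrow\log(q_+/q_-)\qquad(1\le i\le n).
$$

If $q_+\ne q_-$, the lighter class among these $n$ points has a strictly negative limiting margin. In [1] the missed margins tend to zero.

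As an example, translate the eight-point task by $(0,0,-2-3\tau)$, add the point $(0,0,1)$, and append a constant coordinate $1$. The hypothesis holds because $3>2^{5/4}$. The four separating neurons of Appendix C, together with one steep neuron along the third axis, classify all nine points.

## 6 Limitations

The tie $\bar h=h$, and with it the value $\tau=\tau_m$, is not decided. The threshold $\tau_m$ concerns the profiles of [1] and does not exclude other traps. The eight-point task does not satisfy (3), and we do not claim that it fails from small initializations. All results concern exact gradient flow with the output factor $1/m$. The constants $D$ and $\epsilon$ depend on the data and on $\tau$, and can be small.

## A Near-homogeneity of the excess loss

Positive constants $c,C$ may change from line to line. Write $\rho=\|\Theta\|$, $\omega=\Theta/\rho$ and $E=L-L_{\rm bad}$. Both $\phi(z)-[z]_+$ and $\phi(z)-z\phi'(z)$ lie in $(0,\tau]$. The Mills expansion gives, as $z\to-\infty$,
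$$
\log\phi(z)=-\frac{z^2}{S^2}+O(\log|z|),\qquad \frac{\phi'(z)}{\phi(z)}=\frac{2|z|}{S^2}+O(1/|z|). \tag{5}
$$
For $\gamma>0$ and a sufficiently large $\rho_0$ depending on $\gamma$, define
$$
\Omega_\gamma=\{\rho>\rho_0,\ \ \min_j|a_j|>1,\ \ h>\gamma\rho^2,\ \ \bar h>h+\gamma\rho^2\}.
$$
Readout signs are constant along a trajectory in $\Omega_\gamma$. When evaluating $h$ at a normalized limit of that trajectory, we keep its harmful pairs.

Let $\mu$ range over the examples of $\mathcal G$ and the pairs $(j,i)$ with $i\in\mathcal B$, and let $h_\mu$ be the corresponding rate. Call $\mu$ *retained* unless it is a helpful pair. Put
$$
e_i=2p_ie^{-y_if(x_i)},\qquad e_{ji}=\frac{p_i}m|a_j|\phi(z_{ji}),\qquad d_\mu=-\nabla\log e_\mu .
$$

**Lemma 1.** *On $\Omega_\gamma$ we have $E>0$, and $F=-\log E$ satisfies, uniformly,*
$$
F=h+O(\rho),\qquad \Theta\cdot\nabla F=2F+O(\rho),\qquad \|\nabla F\|\asymp\rho. \tag{6}
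$$
*Moreover $\nabla F=\sum_{\rm retained}\lambda_\mu d_\mu+O(e^{-c\rho^2})$, with probability weights $\lambda_\mu\le e^{h-h_\mu+C\rho}$.*

*Proof.* Assume at first only that $\rho$ is large, all $|a_j|>1$, and all rates exceed $\gamma\rho^2$. For an example, $d_i=y_i\nabla f(x_i)$. For a pair, $d_{ji}$ has the single nonzero neuron block $-\big(1/a_j,(\phi'/\phi)(z_{ji})x_i\big)$. The bounds on $\phi$ give
$$
\log e_\mu=-h_\mu+O(\rho),\qquad \|d_\mu\|=O(\rho),\qquad \Theta\cdot d_\mu=2h_\mu+O(\rho).
$$
Attach the sign $+$ to retained indices and $-$ to helpful pairs. For $i\in\mathcal B$,
$$
-p_iy_if(x_i)=\sum_j\pm e_{ji}=O(e^{-c\rho^2}). \tag{7}
$$
Expand the logistic loss and its derivative at $+\infty$ for $i\in\mathcal G$, and at $0$ for $i\in\mathcal B$. This gives
$$
E=\sum_\mu\pm\big(1+O(e^{-c\rho^2})\big)e_\mu,\qquad -\nabla E=\sum_\mu\pm\big(1+O(e^{-c\rho^2})\big)e_\mu d_\mu. \tag{8}
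$$
On $\Omega_\gamma$, each helpful term is at most $e^{-c\rho^2}$ times the largest retained term. Hence $E>0$, $F=h+O(\rho)$, and the formula for $\nabla F$ holds with $\lambda_\mu$ proportional to $e_\mu$.

Since $\lambda_\mu\le\min(1,e^{h-h_\mu+C\rho})$, we have $\lambda_\mu(h_\mu-h)=O(\rho)$. This proves the second estimate in (6). That estimate and Cauchy–Schwarz give $\|\nabla F\|\ge c\rho$. The upper bound follows from $\|d_\mu\|=O(\rho)$. ∎

## B Finite angular length and the stability criterion

On $\Omega_\gamma$, use the clock $d\sigma=mE\,dt$, so that $\Theta'=\nabla F$. Put $\delta=\rho^{-1/2}$ and $G(\delta,\omega)=F(\rho\omega)/\rho^2$. With $\nabla_\omega$ denoting the spherical gradient, Lemma 1 gives
$$
\omega'=\nabla_\omega G,\qquad -\delta'\asymp\delta,\qquad G=h(\omega)+O(\delta^2),\qquad \partial_\delta G=-2\delta^3(\Theta\cdot\nabla F-2F)=O(\delta).
$$
Let $V=C_0\delta^2-G$, with $C_0$ so large that $\partial_\delta V\asymp\delta$ and $V\ge\delta^2-h(\omega)$. Then $V$ is bounded, and
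$$
-V'\ge c\|\nabla V\|^2>0,\qquad \|(\delta',\omega')\|\le C\|\nabla V\|. \tag{9}
$$

The functions $\exp$ and $\Phi$ are Pfaffian, and Pfaffian functions generate an o-minimal structure [8]. Thus $V$ is definable. We use Kurdyka's inequality [7, Theorem 1]: if $W>0$ is $C^1$ and definable on a bounded open set, there are $\Delta>0$ and an increasing $C^1$ function $\Psi$ on $(0,\Delta)$, with $\Psi(0+)=0$, such that $\Psi'(W)\|\nabla W\|\ge1$ wherever $W<\Delta$.

Given a level $V_*$, apply this to $|V-V_*|$ on the set where it is nonzero, extending it to a spherical shell by keeping it constant along rays in $\omega$. Together with (9), this has two consequences for trajectories in $\Omega_\gamma$.

* **(K1)** A segment on which $V_*<V<V_*+\Delta$ has length at most $C\Psi(V_{\rm start}-V_*)$ in the coordinates $(\delta,\omega)$. Indeed, $-\frac d{d\sigma}\Psi(V-V_*)\ge c\|(\delta',\omega')\|$.
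* **(K2)** If $\sigma\to\infty$, the limit $V_\infty$ of $V$ cannot satisfy $0<|V_\infty-V_*|<\Delta$. Otherwise $\|\nabla V\|$ would eventually be bounded below, forcing $V\to-\infty$.

**Lemma 2.** *A flow that eventually stays in $\Omega_\gamma$ satisfies (2) with $h(\Theta_\infty)=1$. Its limiting direction $\omega_\infty$ has $V_\infty=-h(\omega_\infty)$. Along a sequence of times tending to infinity, $\nabla F/\rho\to2h(\omega_\infty)\omega_\infty$.*

*Proof.* By (6), $\dot F=me^{-F}\|\nabla F\|^2\asymp Fe^{-F}$, so $\frac d{dt}(e^F/F)\asymp1$. Therefore $F\sim\log t$, $E\asymp1/(t\log t)$, and $\rho,\sigma\to\infty$.

Applying (K1) at the level $V_\infty$ shows that $\omega$ converges. Since $F/\rho^2\to h(\omega_\infty)\ge\gamma$, the limit in (2) is $\omega_\infty/\sqrt{h(\omega_\infty)}$.

Finally, (9) gives $\int\|\omega'\|^2d\sigma<\infty$. So the tangential part of $\nabla F/\rho$ tends to zero along a sequence. Its radial part is given by (6). ∎

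**Proof of Theorem 1.** Put $\omega_*=\Theta_*/\|\Theta_*\|$. By homogeneity, local minimality of $\Theta_*$ is equivalent to local maximality of $h$ on the unit sphere at $\omega_*$.

Suppose $0<\bar h(\Theta_*)<1$, and consider a divergent flow whose direction eventually stays in a small cap around $\omega_*$. A helpful term dominates (8), so eventually $E<0$, while $E\to0$. This contradicts the monotonicity of $L$. It proves both instability and the last assertion.

Now suppose $\bar h(\Theta_*)>1$. Fix $\gamma$ and a closed cap $\mathcal K$ around $\omega_*$ such that $\rho\mathcal K\subset\Omega_\gamma$ for all large $\rho$. The norm increases in $\Omega_\gamma$, so a flow of large norm stays there as long as its direction stays in $\mathcal K$. Take $V_*=-h(\omega_*)$ and the corresponding $\Delta$.

If $\omega_*$ is a local maximizer, shrink $\mathcal K$ to have radius at most $\varepsilon$ and to satisfy $h\le h(\omega_*)$. Then $V>V_*$ over $\mathcal K$. The initial value of $V-V_*$ tends to zero with $\varepsilon'$, so (K1) prevents exit from $\mathcal K$ when $\varepsilon'$ is small. Lemma 2 gives (2). By (K2), $h(\omega_\infty)=h(\omega_*)$, which means $\|\Theta_\infty\|=\|\Theta_*\|$. For a small enough cap and a large enough norm, the classification claims follow from $y_if(x_i)=g_i+O(\rho)$ on $\mathcal G$ and from (7) on $\mathcal B$.

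If $\omega_*$ is not a local maximizer, shrink $\mathcal K$ until $|h-h(\omega_*)|<\Delta$ on it. There are starts of arbitrarily large norm, with direction arbitrarily close to $\omega_*$, at which $V<V_*$. If such a flow stayed over $\mathcal K$, Lemma 2 would give $V_*-\Delta<V_\infty<V_*$, contrary to (K2). ∎

## C Constrained geometry of the eight-point task

We prove Theorem 2. The chart and the critical $2\times2$ Hessian block are those of [1]. We rederive the block and establish its positivity on the full range. All letters introduced here are local to this appendix.

**The threshold.** The equation
$$
S^2=\frac{m(K^2-2)^2}{(K+1)(K+2)}
$$
defines an increasing bijection between $K\in(\sqrt2,\infty)$ and $S\in(0,\infty)$. The quartic for $A$ has exactly one positive root, and substitution verifies
$$
\vartheta:=\frac m{A^2}=\frac{K+1}{K+2},\qquad \frac SA=\frac{K^2-2}{K+2},\qquad \frac{2R}A=K .
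$$
It follows that
$$
\frac{T_*^2}{S^2}=\frac m{S^2}+\frac{2A}S=\frac{(K-1)(2K+3)(K+2)}{(K^2-2)^2}.
$$
The middle expression decreases strictly from $\infty$ to $0$. Hence $\tau_m$ exists and is unique. At $\tau_m$ we have $(m-2)S^2=m+2AS$ with $A^2<2m$, so $S>1$ and $S\to1$ as $m\to\infty$.

At $K=2.9$ the ratio equals $81.928/41.0881<2\le m-2$. Therefore
$$
\tau<\tau_m\quad\Longrightarrow\quad\sqrt2<K<2.9. \tag{10}
$$
The largest possible value of $\min_ju_j$ is $(m-2)^{-1/2}$. So case 1 of the theorem occurs exactly when $\tau<\tau_m$, and every $u$ falls under case 2 when $\tau>\tau_m$.

**Reduction to nine variables.** Write the two positive neurons as
$$
\big(A_1,(Q_1+R_1,Q_1-R_1,-Z_1)\big),\qquad \big(A_2,(Q_2-R_2,Q_2+R_2,-Z_2)\big),
$$
and the others as $\big(-B_j,(Y_j+X_j,Y_j-X_j,-C_j)\big)$. No preactivation vanishes at $\Theta_*(u)$, since $2R>S>0$ and $u_j>0$. Near that point, the four inputs with last coordinate $-1$ have $mg_i$ equal to
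$$
A_1(2R_1+Z_1)-B\cdot C-2B\cdot X,\qquad A_2(2R_2+Z_2)-B\cdot C+2B\cdot X,
$$
$$
B\cdot C\pm2B\cdot Y-\sum_{i=1}^2A_i(Z_i\pm2Q_i).
$$
The harmful rates are $(Z_i\pm2Q_i)^2/S^2$. These eight rates equal one at $\Theta_*(u)$, and the other two margin rates equal two. Thus $h=1$ and $\bar h=T_*^2\min_ju_j^2/S^2$ there. Part 2 now follows from Theorem 1.

For part 1, put $b=\|B\|$, $c=B\cdot C/b$ and $\xi=B\cdot X/b$. Every nearby point with $h\ge1$ satisfies
$$
\begin{gathered}
A_1(2R_1+Z_1)-bc-2b\xi\ge m,\qquad A_2(2R_2+Z_2)-bc+2b\xi\ge m,\\
bc-A_1Z_1-A_2Z_2\ge m,\qquad Z_1\ge S,\qquad Z_2\ge S.
\end{gathered} \tag{11}
$$
Moreover
$$
\|\Theta\|^2\ge J:=\sum_i(A_i^2+2R_i^2+Z_i^2)+b^2+c^2+2\xi^2,
$$
with equality only if $Q=0$, $Y=0$, and $C,X$ are parallel to $B$. We show that the point $(A_i,R_i,Z_i,b,c,\xi)=(A,R,S,T_*,T_*,0)$ is a strict local minimizer of $J$ under (11).

**Second-order sufficiency.** All five constraints are active at this point. Give them the positive multipliers $K,K,2K+2,\nu,\nu$, where $\nu=2S+(K+2)A$. Up to a constant, the Lagrangian is
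$$
\sum_i\big[A_i^2+2R_i^2-2KA_iR_i+Z_i^2+(K+2)A_iZ_i-\nu Z_i\big]+(b-c)^2+2\xi^2.
$$
It is stationary because $2R=KA$ and $(K+2)S=(K^2-2)A$.

Put $d_1=(2R+S)/(2A)$ and $d_2=T_*/A$. A vector tangent to the five constraints has $\Delta Z_i=0$ and
$$
\Delta A_{1,2}=\alpha\pm\beta,\qquad \Delta R_{1,2}=-\vartheta\alpha\pm q,\qquad q=d_2\Delta\xi-d_1\beta,\qquad \Delta b+\Delta c=2S\alpha/T_* .
$$
On such a vector, the quadratic part of the Lagrangian equals
$$
2(1+2\vartheta^2+2K\vartheta)\alpha^2+(\Delta b-\Delta c)^2+2\big[\beta^2+2q^2-2K\beta q+(\Delta\xi)^2\big].
$$
The bracket is a form in $(\beta,\Delta\xi)$ with positive diagonal entries. Since $d_1=(K^2+K-1)/(K+2)$ and $d_2^2=(2K^2+K-3)/(K+2)$, its determinant is
$$
1+2d_1^2+2Kd_1+d_2^2(2-K^2)=\frac{\Pi(K)}{(K+2)^2},
$$
where $\Pi(K)=-2K^5-K^4+15K^3+17K^2-6K-6$. For $K\ge\sqrt2$,
$$
\big(\Pi/K^3\big)'=-4K-1+K^{-2}\big(12/K+18/K^2-17\big)<0,
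$$
and $\Pi(2.9)=4.45392>0$. By (10) the form is positive definite, which proves strict local minimality.

Thus $\Theta_*(u)$ is a local minimizer, and every nearby feasible point of the same norm has the form $\Theta_*(u')$. Theorem 1 gives part 1. Density of the limits follows by letting $\varepsilon\to0$.

The remaining assertion of [1, Theorem 1] is realizability, and its construction works for every $\tau$. Give the weights $\pm(1,-1,0)$ readout $a$, the weights $\pm(1,1,0)$ readout $-a$, and all other neurons readout zero. Every margin is then $a[\phi(2)+\phi(-2)-2\phi(0)]/m$, which tends to infinity with $a$. The same holds for ReLU. ∎

## D Width-uniform capture

We prove the first assertion of Theorem 3. Put $M=2+\max_j\|\theta_j\|$ and $\chi=\phi/\phi'$. By (5), for each $\Lambda>0$,
$$
\begin{aligned}
&\phi'(z)\ge c,\quad c(1+\Lambda+z)\le\phi(z)\le\chi(z)\le C(1+\Lambda+z)&&(z\ge-\Lambda),\\
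&\phi'(z)\le Ce^{-c(\Lambda-z)^2},\quad \chi(z)\asymp(1+\Lambda-z)^{-1}&&(z\le\Lambda).
\end{aligned} \tag{12}
$$
Unless stated otherwise, constants in this appendix depend only on the inputs, $\tau$ and $\Lambda$.

### D.1 A condition that fixes all readout signs

Suppose $y_iz_{ji}(0)\ge-\Lambda$ for all $i,j$, and consider an interval $[0,t]$ on which all readouts are nonnegative. Define
$$
\alpha_{ji}=\int_0^ta_jr_i\phi'(z_{ji}),\qquad \beta_j=\sum_{i\in\mathcal G}\alpha_{ji},\qquad Z=\max_{j,\ l\in\mathcal B}\alpha_{jl},\qquad s=\int_0^t\sum_{i\in\mathcal G}r_i .
$$
By (1) and (3), each $y_iz_{ji}$ is nondecreasing, and
$$
w_j=w_j(0)+\sum_i\alpha_{ji}y_ix_i,\qquad y_iz_{ji}+\Lambda\ge c\alpha_{ji},\qquad a_j\dot a_j=\sum_iy_i\chi(z_{ji})\dot\alpha_{ji}. \tag{13}
$$
Integrating the last identity with (12) gives
$$
a_j^2\ge a_j(0)^2+c\beta_j^2-C\log(2+Z). \tag{14}
$$
For $l\in\mathcal B$ we have $\dot\alpha_{jl}\le Ca_je^{-c\alpha_{jl}^2}$. Separating variables gives
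$$
\alpha_{jl}^2\le C\log\Big(2+\int_0^ta_j\Big). \tag{15}
$$

**Lemma 3.** *There is $C_\Lambda$, independent of the width and of the weights with $P_{\rm bad}\le1/2$, such that the following holds. If at time zero*
$$
a_j>C_\Lambda\sqrt{\log M}\quad\text{and}\quad y_iz_{ji}>-\Lambda\qquad\text{for all }i,j, \tag{16}
$$
*then $a_j\ge(4+c\beta_j^2)^{1/2}$ for all $j$ and all $t\ge0$.*

*Proof.* Work on the maximal interval on which all $a_j>1$. Put $Y(t)=M(0)+\int_0^tM\dot s$. Since $\dot a_j\le CM\dot s$ and $\dot\beta_j\le M\dot s$,
$$
a_j+\beta_j+s\le CY,\qquad M\le C(Y+Z).
$$
Both $Y$ and $Z$ are nondecreasing. Throughout $[0,t]$, all logits therefore lie between $0$ and the value of $CY(Y+Z)$ at time $t$. For $i\in\mathcal G$ we have $r_i\ge p_ie^{-f(x_i)}$, and $\mathcal G$ has mass at least $1/2$. Hence
$$
t\le2s\,e^{CY(Y+Z)}.
$$
Inserting this and $a_j,s\le CY$ into (15) yields $Z^2\le CY(Y+Z)$, so $Z\le CY$. Consequently $dY/ds=M\le CY$, and
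$$
\log(2+Z)\le\log M(0)+C(1+s).
$$
Also $\beta_j\ge cs$, because $a_j>1$ and $\phi'(z_{ji})\ge c$ on $\mathcal G$. Half of the quadratic term in (14) thus absorbs the term linear in $s$, up to a constant. As $\log M(0)\ge\log2$, we obtain
$$
a_j^2\ge a_j(0)^2-C\log M(0)+c\beta_j^2 .
$$
For large $C_\Lambda$ this is at least $4+c\beta_j^2$, so the interval is unbounded. ∎

It remains to reach (16). In the norm $\max_j\|\theta_j\|$, the field (1) has linear growth and is Lipschitz on bounded sets, uniformly in the width and weights. Finite-time Gronwall comparisons in this norm are therefore uniform in $m$.

### D.2 Entrance under any imbalance

Here constants may also depend on the weights. Consider the width-one flow from the origin, drop the index $j$, and take $\Lambda=1$. Initially $\dot a=\phi(0)(1-2P_{\rm bad})>0$, so $L<2\log2$ for $t>0$. Since $a=0$ implies $L=2\log2$, we have $a>0$ for all $t>0$. Thus $y_iz_i\ge0$, and (13)–(15) hold at all times.

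We claim that $a^2/\log M$ is unbounded. Suppose instead that $a^2\le C\log M$ always. By (13), $Z\le CM$, so (14) gives $\beta^2\le C\log M$. Since $M\le C(1+a+\beta+Z)$, it follows that $M\asymp1+Z$.

If $Z$ were bounded, the trajectory would accumulate at a critical point with loss below $2\log2$, hence with $a\ne0$. No such point exists, because (3) implies $\sum_ir_i\phi'(z_i)y_ix_i\ne0$. Therefore $Z\to\infty$ and $M\to\infty$.

For $l\in\mathcal B$ we have $r_l\ge p_l$, so $\frac d{dt}|z_l|\ge ca\phi'(z_l)$. As $\phi'(z_l)$ is nonincreasing in time,
$$
\int_0^ta\le\frac{C|z_l|}{\phi'(z_l)}\le e^{C(1+z_l^2)}.
$$
By (15), $Z\le C(1+|z_l|)$. Eventually, then, $|z_l|\ge cM$ for every $l\in\mathcal B$, and both $\phi(z_l)$ and $\dot\alpha_l$ are $O(e^{-cM^2})$.

On the other hand, all logits are at most $CM\sqrt{\log M}$, so
$$
\sum_{i\in\mathcal G}r_i\phi(z_i)\ge ce^{-CM\sqrt{\log M}}.
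$$
Hence eventually $\dot a\ge\sum_{\mathcal B}\dot\alpha_l$. This gives $Z\le a+C\le C\sqrt{\log M}$, contradicting $M\asymp1+Z\to\infty$.

The claim provides a time $T$ at which the strict inequalities (16) hold. Taking $m$ copies of this neuron gives a solution at width $m$. By the uniform Gronwall comparison, there is $D>0$, independent of $m$, such that every flow with $\max_j\|\theta_j(0)\|\le D$ satisfies (16) at time $T$. Lemma 3 applies from then on, which settles case (a).

### D.3 Entrance from any bounded set

Here constants may also depend on $D$, and we assume $P_{\rm bad}\le1/2$. First delete the terms $i\in\mathcal B$ from (1). In this auxiliary flow every readout increases.

While $a_j\le0$, put $\tilde\beta_j=\int_0^t|a_j|\sum_{\mathcal G}r_i\phi'(z_{ji})$. Then $\|w_j\|\le D+C\tilde\beta_j$. Since $\chi(z)\ge c/(1+|z|)$ on $\mathbb R$,
$$
-\frac d{dt}\frac{a_j^2}2\ge\frac{c}{1+\tilde\beta_j}\,\frac{d\tilde\beta_j}{dt}.
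$$
Thus $\log(1+\tilde\beta_j)\le CD^2$, and $\|w_j\|\le C$ during this period. Once $a_j\ge0$, all $y_iz_{ji}$ are nondecreasing, including those with $i\in\mathcal B$. Hence there is $\Lambda$, depending only on the inputs, $\tau$ and $D$, such that $y_iz_{ji}\ge1-\Lambda$ at all times.

Equation (1) now gives
$$
a_j\ge cs-D,\qquad M\le(2+D)e^{Cs},\qquad \dot s\ge\tfrac12e^{-CM^2}.
$$
By the first two bounds, $a_j-1>C_\Lambda\sqrt{\log(M+1)}$ once $s$ exceeds a fixed constant. By the last two, this happens by a time $T$ independent of the width, weights and start.

Restoring the deleted terms changes the field by at most $CP_{\rm bad}M$. For $P_{\rm bad}\le\epsilon$ with $\epsilon$ small, Gronwall's inequality shows that the true flow satisfies (16) at time $T$. Lemma 3 settles case (b).

## E Identification of the profile and the ReLU comparison

We complete the proof of Theorem 3. Restart time at $T$. From here on, constants may depend on the width, weights and trajectory.

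**Entrance into $\Omega_\gamma$.** All readouts are at least two, so all logits are positive and there are no helpful pairs. An example $i\in\mathcal G$ contributes between $0$ and $2r_i$ to $E$. An example $l\in\mathcal B$ contributes between $p_lf(x_l)$ and $2p_lf(x_l)$. Using (3), then (12) and $r_l\ge p_l$, we find
$$
\|\dot\Theta\|\ge c\sum_{j,i}a_jr_i\phi'(z_{ji})\ge c\Big(\sum_{\mathcal G}r_i+\sum_{\mathcal B}f(x_l)\Big)\ge cE .
$$
Therefore $\dot E\le-cE^2$ and $E\le C/t$.

For $i\in\mathcal G$, Lemma 3 with (12) and (13) gives $f(x_i)\ge a_j\phi(z_{ji})/m\ge c\alpha_{ji}^2$. Thus $\dot\alpha_{ji}\le2a_je^{-c\alpha_{ji}^2}$, and (15) holds on $\mathcal G$ as well.

Put $\alpha_j=\sum_i\alpha_{ji}$. By (12) and (13), $a_j\dot a_j\le C(1+\alpha_j)\dot\alpha_j$, so $\|\theta_j\|\le C(1+\alpha_j)$. Hence $\alpha_j^2\le C\log\big(2+Ct(1+\alpha_j)\big)$, which gives $\rho^2\le C\log t$ for large $t$.

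The bound $E\le C/t$ implies $f(x_i)\ge\log t-C$ on $\mathcal G$ and $\phi(z_{jl})\le C/t$ on $\mathcal B$. Consequently $\rho\to\infty$, and eventually $h\ge\frac12\log t>\gamma\rho^2$ for some $\gamma>0$. Lemma 2 proves (2).

**Optimality.** Write $(A_j,W_j)$ for the neurons of $\Theta_\infty$. We have $A_j\ge0$, and (13) gives $W_j^\top x_i\ge0$ on $\mathcal G$. So $h(\Theta_\infty)=1$ makes $\Theta_\infty$ feasible for (4).

Take the sequence from Lemma 2, and pass to a subsequence along which the weights of Lemma 1 converge and $\phi'(z_{ji})\to\zeta_{ji}\in[0,1]$. After rescaling, we obtain multipliers $\lambda_i,\nu_{jl}\ge0$, vanishing on inactive constraints, such that
$$
A_j=\sum_{\mathcal G}\lambda_iW_j^\top x_i,\qquad W_j=A_j\sum_{\mathcal G}\lambda_i\zeta_{ji}x_i+N_j,\qquad N_j=-\sum_{\mathcal B}\nu_{jl}x_l .
$$
By (12), $\zeta_{ji}>0$ on $\mathcal G$. If $A_j\lambda_i>0$, then (3) gives $W_j^\top x_i>0$, and so $\zeta_{ji}=1$. With $g=\sum_{\mathcal G}\lambda_ix_i$, the equations become
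$$
A_j=g^\top W_j,\qquad W_j=A_jg+N_j,\qquad\text{whence}\qquad A_j(1-\|g\|^2)=g^\top N_j\ge0. \tag{17}
$$
Feasibility forces some $A_j>0$, so $0<\|g\|\le1$. Up to a constant, the Lagrangian of (4), with objective $\|\Theta\|^2/2$, is
$$
\sum_j\Big[\tfrac12(a_j^2+\|w_j\|^2)-a_jg^\top w_j-N_j^\top w_j\Big].
$$
It is convex because $\|g\|\le1$, and stationary at $\Theta_\infty$ by (17). Complementary slackness now proves global optimality. ∎

**Proof of Corollary 1.** Suppose all $\nu_{jl}$ vanish. Then (17) gives $W_j=A_jg$ and $\|g\|=1$. The vector $m^{-1}\sum_jA_j^2\,g$ satisfies the KKT conditions defining $v$, so it equals $v$. The smallest $A_j$ is therefore at most $\|v\|^{1/2}$. The tail constraints on that neuron give $S\le|v^\top x_l|/\|v\|^{1/2}$ for every $l\in\mathcal B$, that is, $\tau\le\tau_*$.

So for $\tau>\tau_*$ some $\nu_{jl}$ is positive. For that $j$, (17) gives
$$
\|W_j\|^2-A_j^2=N_j^\top W_j=S\sum_l\nu_{jl}>0.
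$$
By homogeneity, every neuron at a KKT point of a ReLU margin problem has $|a_j|=\|w_j\|$. Limiting directions of divergent ReLU flows have the same property, since these flows conserve $a_j^2-\|w_j\|^2$ [15].

If (3) is strict for opposite labels, then $g^\top N_j>0$, so $\|g\|<1$. The Lagrangian is strictly convex, and (4) has a unique minimizer. By permutation symmetry its neurons coincide. Their common value is then the unique solution at width one. ∎

**Proof of Corollary 2.** The claim about the smooth network is Theorem 3. For ReLU we use the gate monotonicity familiar from [13; 14]. A Clarke flow satisfies (1) almost everywhere, with $\phi=[\cdot]_+$ and with subgradients in place of $\phi'$. It also satisfies $\dot L=-\|\dot\Theta\|^2/m$ almost everywhere [16].

With the stated probability, every example $i$ has a neuron $j$ with $y_ia_j>\|w_j\|$ and $z_{ji}>0$ initially. Conservation of $a_j^2-\|w_j\|^2$ keeps $y_ia_j\ge c>0$. By (3), $z_{ji}$ stays positive and $\dot z_{ji}\ge cr_i$. Hence $\|\dot\Theta\|\ge c\max_ir_i\ge c\min(1,L)$, and $L\to0$. ∎

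## F Proof of failure with biases

Put $\kappa=\|x_0\|$, $e=(1,x_0/\kappa)$ and $b_*=\log(q_+/q_-)$, and assume $\epsilon\le1/2$. Use the clock $ds=r_0\,dt$, where the residuals now include $b$. Constants are independent of $m$, of $\epsilon$, and of the number $A_0$ chosen below.

The hypothesis on $x_0$ is strict. So there are $\xi,c_0>0$ such that, for large $A$, the conditions $\|\theta_j-Ae\|\le2\xi A$ for all $j$ imply
$$
z_{j0}\ge\frac{\kappa A}2,\qquad \frac{\kappa A^2}2\le f_\Theta(x_0)\le(\kappa+c_0)A^2,\qquad \frac{[-z_{ji}]_+^2}{S^2}\ge(\kappa+2c_0)A^2\quad(i\ge1). \tag{18}
$$

**Entrance.** For $m=1$, $\epsilon=0$ and zero initialization, $w$ stays parallel to $x_0$. With $z=w^\top x_0$,
$$
\frac{da}{ds}=\phi(z),\qquad \frac{dz}{ds}=\kappa^2a\phi'(z),\qquad b=\eta s .
$$
Bounded $s$ would keep $r_0$ bounded below, so $s\to\infty$. Thus $a,z\to\infty$ and $b=o(a)$. The identity $\kappa^2a\,da=\chi(z)\,dz$, with $\chi(z)\sim z$, gives $\theta/a\to e$.

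For any sufficiently large $A_0$, the uniform Gronwall comparison now supplies $D,\epsilon_0,T$ such that every flow in the theorem has $\|\theta_j(T)-A_0e\|<\xi A_0$ and $|b(T)|<A_0$.

**No exit.** Reset $s=0$ at time $T$ and put $A=A_0e^{\kappa s}$. Work as long as $\|\theta_j-Ae\|\le2\xi A$ for all $j$. By (18), $|f_\Theta(x_i)|\le Ce^{-cA^2}\le1$ for $i\ge1$. The bias obeys
$$
\dot b=\eta r_0+2\eta\epsilon\sum_{i\ge1}\frac{q_iy_i}{1+e^{y_i(f_\Theta(x_i)+b)}}. \tag{19}
$$
Each summand decreases in its logit, and the sum vanishes when all logits equal $b_*$. The sum is therefore negative for $b>b_*+1$ and positive for $b<b_*-1$. If $A_0>|b_*|+1$, it follows that $|b|\le A_0+\eta s\le CA$.

Hence $1/r_0\le Ce^{(\kappa+c_0)A^2+CA}$. Dividing (1) by $r_0$ and using (18) gives
$$
\frac{d\theta_j}{ds}=H\theta_j+O(e^{-cA^2}),\qquad H(a,w)=(w^\top x_0,\ ax_0).
$$
The linear map $H$ has norm $\kappa$, and $He=\kappa e$. For large $A_0$, variation of constants yields
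$$
\|\theta_j-Ae\|\le e^{\kappa s}(\xi A_0+C)\le\tfrac32\xi A .
$$
The flow therefore never leaves this region.

As before, $s\to\infty$. Then $r_0\to0$ and $f_\Theta(x_i)\to0$ for $i\ge1$. Equation (19) becomes
$$
\dot b=2\eta\epsilon\,\frac{q_+-q_-e^b}{1+e^b}+o(1).
$$
The main term decreases strictly in $b$ and vanishes at $b_*$, so $b\to b_*$. This proves Theorem 4. ∎
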